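# Look Before Sampling Again: The Exact Minimax Error of Weakly Regularized Reference-Based POMDP Planning with Batched Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based POMDP planners replace maximization over actions by sampling from a reference policy. The planner ROP-RAS3 and its idealization RBSS also choose every simulation without consulting any simulated reward. We determine what this costs, and how much each round of reward feedback recovers.

The task is to estimate the value of an undiscounted problem with horizon $D$, returns in $[0,1]$, KL weight $1/\eta$ and importance ratios at most $\eta$. The planner has $e^{\eta K}$ simulator calls, whose rewards arrive in $r$ batches. For all fixed $r$, $D$ and $K$, we show that the minimax error converges as $\eta\to\infty$ to a limit given by an explicit $D$-step recursion. The limit is $\frac12(1-K/D)_+^D$ for one round, and it tends to $\frac12(1-K)_+$ as $r\to\infty$. Vanishing error therefore takes about $e^{\eta D}$ calls without feedback and about $e^\eta$ calls with many rounds. For $K\ge\log(12r^2)$, the limit tends to $\frac12(4/e)^{r-1}e^{-rK}$ as $D\to\infty$. One family of hard instances and one planner give the matching bounds in every case.

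## 1 Introduction

Online planners for Partially Observable Markov Decision Processes (POMDPs) usually treat each belief node as a bandit problem, in which past returns decide the next action to simulate. Reference-based POMDPs offer an alternative. A KL penalty toward a reference policy turns the maximum in the Bellman equation into an expectation, which can be estimated by sampling.

Liang et al. (2026) build on this in ROP-RAS3, and argue that bandit action selection becomes unnecessary. Their planner draws new actions from the reference policy and revisits old ones uniformly. Their analysis concerns a simplified planner, RBSS, which samples $C_{\mathcal A}$ actions per node. It gives a bound in which $C_{\mathcal A}$ replaces the size of the action space. In both planners, the growth of the tree is independent of the simulated rewards.

This paper asks how far such guarantees can be improved, both within this design and by relaxing it. We allow a planner to see its rewards in $r$ batches, so that $r=1$ covers both planners above. We then compute the best possible error in the limit of weak regularization. Writing $A\approx e^\eta$, the answer has three consequences.

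* **Equal-width trees are far from optimal, even without feedback.** With $A^K$ calls their error is at least $\frac12(1-K/D)$. The best one-round error is exactly $\frac12(1-K/D)_+^D$.
* **Feedback cannot be dropped.** Every one-round planner needs $A^{D-o(1)}$ calls for vanishing error. This is the cost of enumerating $A$ actions at each of $D$ levels.
* **A few rounds recover much of the loss.** With $r$ rounds, the exponent needed for vanishing error lies between $\max\{1,D/r\}$ and $1+(D-1)/r$. Our recursion determines it exactly.

**Remark.** The results concern worst-case estimation of the root value. The exact formulas take $\eta\to\infty$ with $r$ and $D$ fixed, and Theorems 4 and 5 give the underlying bounds at finite $\eta$. Large $\eta$ is a relevant regime: Liang et al. use $\eta=0.2$ with goal rewards from 100 to 800, which becomes $\eta\ge20$ once returns are scaled to $[0,1]$. Our instances have unstructured rewards, so they do not conflict with those experiments.

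## 2 Background and Related Work

### 2.1 Reference-Based POMDPs

Consider a POMDP with initial belief $b_0$, reward $R$, observation density $\mathcal Z$ and belief update $\tau$. Given a reference policy $\bar\pi$, set $\mathcal V_D=0$ and

$$
\mathcal V_t(b)=\frac1\eta\log \mathbb E_{a\sim\bar\pi(\cdot\mid b)}\exp\Big(\eta\big[R(b,a)+\mathbb E_o\,\mathcal V_{t+1}(\tau(b,a,o))\big]\Big).\tag{1}
$$

The value $V=\mathcal V_0(b_0)$ is the maximum over policies of the expected return minus $1/\eta$ times the expected sum of KL divergences from $\bar\pi$. Reference-based POMDPs are due to Kim et al. (2023). We use the undiscounted version of the formulation of Liang et al. (2026).

### 2.2 Convergence of Sampling-Based Planners

Kearns et al. (2002) introduced sparse sampling and showed that unregularized planning has cost exponential in the horizon. Lim et al. (2020) extended the upper bound to weighted particles, and the analysis of RBSS adapts theirs. For regularized MDPs, Grill et al. (2019) and Meunier et al. (2025) obtain costs polynomial in the inverse accuracy at a fixed regularization strength. Liu (2026a,b) studies the statistical cost of learning KL-regularized policies from a generative model and from offline data. For a single step, the role of $e^\eta$ is familiar from importance sampling (Chatterjee and Diaconis, 2018).

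### 2.3 Limited Adaptivity

Batched feedback has been studied for bandits (Perchet et al., 2016). Under linear function approximation, Zanette (2021) and Johnson et al. (2024) prove that too few batches rule out efficient learning. Among planners, VOPP (Hoerger et al., 2025) alternates large batches of simulations with the softmax updates of Kim and Kurniawati (2025). Frankston and Howard (2026) give a non-adaptive tree search and propose repeating it with refined policies. To our knowledge, the minimax error of regularized planning in our regime was not known for any number of rounds.

Our planner borrows the alternation used by VOPP, and two further ideas. Penalizing a sample by the logarithm of its rank comes from Poisson and Gumbel representations of Gibbs measures (Maddison et al., 2014; Li and El Gamal, 2018). Expanding all paths of sufficiently large weight comes from Levin tree search (Orseau et al., 2018). Bartlett et al. (2019) also allocate planning effort by rank.

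## 3 Reference-Based POMDPs with Batched Rewards

We make the following assumptions, which parallel those used for RBSS.

1. The spaces are standard Borel, the horizon is $D$, and there is no discount. Rewards are nonnegative and sum to at most 1 along every trajectory.
2. The reference $\bar\pi(\cdot\mid b)$ is the law of $\pi^{\rm fo}(s)$ for $s\sim b$, where $\pi^{\rm fo}$ is a fully observable policy.
3. The planner can sample $b_0$, call $\pi^{\rm fo}$, evaluate $\mathcal Z$, and run the generative model at any state and action. Each operation is one *call*.
4. For every history, the posterior law of the state trajectory has density at most $d$ with respect to its law given the actions alone.

An **$r$-round planner** works in rounds $0,\dots,r-1$. It receives the rewards of a round's calls when that round ends, and it receives all other outputs immediately. After the last round it returns an estimate $\hat V$.

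Let $\mathcal E_\eta(r,D,K)$ be the infimum of the worst-case error $\mathbb E|\hat V-V|$ over randomized $r$-round planners that make at most $e^{\eta K}$ calls. The worst case is over instances with $d=\eta$. Any bound $d\to\infty$ with $d=e^{o(\eta)}$ gives the same results.

We now define the limit. A *budget* is a real vector $x=(x_0\le\dots\le x_{r-1})$. A *profile* is a vector $z=(z_0\ge\dots\ge z_r\ge0)$, with $z_{r+1}=0$ by convention. For a profile $c$, the difference $x-c$ is taken on the first $r$ coordinates, and it is again a budget. For $0\le j\le r$ and $m\ge0$, define

$$
f_0^m(x)=1,\qquad f_j^0(x)=\mathbb I\{x_{j-1}<0\}\quad(j\ge1),\qquad
\|z\|_{m,x}=\sum_{l=0}^r\frac{z_l-z_{l+1}}{f_l^m(x)},
$$

$$
f_j^{m+1}(x)=\sup_c\ \big(1-\|c\|_{m,x-c}\big)\,f_j^m(x-c).\tag{2}
$$

The supremum is over profiles with $c_j=0$ and $\|c\|_{m,x-c}\le1$, which we call *admissible*. We use $0/0=0$, and $t/0=\infty$ for $t>0$. Finally, put

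$$\Phi(r,D,K)=f_r^D(K,\dots,K).$$

Informally, $e^{\eta x_i}$ is the effort that round $i$ can spend below a node, and $f_j^m(x)$ is the most value that can stay undetected for $j$ rounds with $m$ steps left. Making the good action rare lowers the budgets by $c$. However, a rare action is worth taking only if other branches repay its KL cost, and those branches use up probability $\|c\|$.

**Theorem 1 (Exact Minimax Error).** *Under Assumptions 1–4, for all fixed integers $r,D\ge1$ and all fixed $K>0$,*

$$\lim_{\eta\to\infty}\mathcal E_\eta(r,D,K)=\tfrac12\,\Phi(r,D,K).$$

The next two theorems evaluate the recursion.

**Theorem 2 (Finite Horizons).** *For all $r,D\ge1$ and $K>0$,*

$$
\Big(1-\frac{rK}{D}\Big)_+^D\ \le\ \Phi(r,D,K)\ \le\ \Big(1-\frac{K+(r-1)(K-1)_+}{D}\Big)_+^D .
$$

*In particular, $\Phi(1,D,K)=(1-K/D)_+^D$. For $K\le1$ we also have*

$$1-K\le\Phi(r,D,K)\le 1-\frac{r}{r+1}K.$$

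**Theorem 3 (Long Horizons).** *If $K\ge\log(12r^2)$, then*

$$\lim_{D\to\infty}\Phi(r,D,K)=(4/e)^{r-1}e^{-rK}.$$

Sections 4 and 5 give the two halves of Theorem 1. All remaining proofs are in the Appendix.

**Remark.** A discount $\gamma$ changes $V$ by at most $1-\gamma^D$. Indeed, suppose a policy has undiscounted return $X\in[0,1]$ and penalty $Y\ge0$. Its discounted objective lies between $X-Y-(1-\gamma^D)$ and $\gamma^D(X-Y)+1-\gamma^D$, and $V\ge0$.

## 4 Algorithm

Rank-Priced Sparse Sampling (RPSS) reads a small part of a large random tree. Nodes are generated only when they are needed.

### 4.1 Numerical Backup

Put $A=\lceil e^\eta\rceil$ and $C=\lceil\eta^2\rceil$. Each belief node $v$ at depth less than $D$ has action children $v_1,\dots,v_A$, drawn independently from the reference policy at its belief. Each action node has $C$ belief children, with independently drawn observations. Each leaf at depth $D$ holds one draw of the total return, conditioned on its history. Appendix A.2 implements these draws with the permitted calls.

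An action node takes the average of its children. A belief node uses the backup

$$
L(v)=\max_{1\le n\le A}\ \frac1\eta\log\Big(\frac1n\sum_{k=1}^n e^{\eta L(v_k)}\Big).\tag{3}
$$

Let $L_i$ denote the values obtained when every leaf not read before round $i$ is set to zero. Thus $0=L_0\le L_1\le\dots\le L_r$.

### 4.2 Planning Tree Construction

**Algorithm 1 (RPSS with parameter $K$).**

1. For $i=0,\dots,r-1$:
   * Give each action edge $(v,v_n)$ the price
   $$c_i(v,v_n)=\min_{l\le i}\Big[L_l(v)-L_l(v_n)+\frac{\log n}{\eta}\Big].\tag{4}$$
   * Read every unread leaf whose path from the root has total price at most $K$.
   * Compute $L_{i+1}$.
2. Return $\min\{1,\ L_r(\text{root})+\frac12\Phi(r,D,K)\}$.

Each bracket in (4) is nonnegative by (3). Round 0 reads the paths whose action ranks satisfy $n_1n_2\cdots n_D\le e^{\eta K}$. Later rounds lower the price of actions that have looked good.

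### 4.3 Convergence Analysis

**Theorem 4 (Accuracy of RPSS).** *Let $\eta\ge2$ and $K>0$. Under Assumptions 1–4, RPSS can be implemented as an $r$-round planner that makes $O\big(dD^3\eta\,(3r\eta^3)^D e^{\eta K}\big)$ calls and satisfies*

$$\mathbb E|\hat V-V|\le\tfrac12\Phi(r,D,K)+4D/\eta .$$

The proof follows the errors of all rounds at once. At each belief node they form a profile, and we show that this profile has norm at most 1 in the sense of Section 3.

## 5 Hard Instances

### 5.1 Nested Locks

For $0<g<f_j^m(x)$, we define a finite tree $\mathrm{Lock}(j,m,x,g)$ of depth $m$, with probabilities on its edges. Its root has *type* $j$. If $m=0$, the tree is a single leaf with *prize* $g$.

Suppose $m\ge1$. By (2), there is a profile $c$ with $c_j=0$ such that

$$
\sum_{l\le j}\frac{\kappa_l}{f_l^{m-1}(y)}<1,\qquad\text{where } y=x-c,\quad \kappa_l=c_l-c_{l+1}\ (l<j),\quad \kappa_j=g .
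$$

For the indices with $\kappa_l>0$, choose probabilities $p_l>\kappa_l/f_l^{m-1}(y)$ that sum to 1. Attach $\mathrm{Lock}(l,m-1,y,\kappa_l/p_l)$ to the root with probability $p_l$. For each such $l<j$, also place at the root a *key* of *class* $l$ and *mass* $\kappa_l$.

The *main leaf* of a lock is reached by always moving to the child of the same type. A key of class $l$ *owns* the main leaf of the sub-lock of type $l$ attached to its node.

Fix $\mathrm{Lock}(r,D,(K,\dots,K),g)$ with $0<g<\Phi(r,D,K)$, and call its main leaf the *target*. Every other leaf has exactly one owner. Order the keys on the path to a leaf by depth, and within a node by decreasing class. A leaf *requires* its owner and all later keys on its path. The target requires all keys on its path.

**The POMDP.** A hidden leaf $\ell$ is drawn according to the edge probabilities. After step $t$, the agent observes the ancestor of $\ell$ at depth $t$. An action is a word of $r$ letters from $\{1,\dots,M\}$, with one position for each of the classes $r-1,\dots,0$, in that order. The state records $\ell$, the past actions, and a fresh uniform word which $\pi^{\rm fo}$ returns. The reference policy is therefore uniform. Assumption 4 holds with $d=1/\min_\ell\mathbb P(\ell)$, which does not depend on $\eta$ or $M$.

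An action sequence is a word of $rD$ letters. Each key $k$ corresponds to one position in this word, determined by its depth and class. For each key $k$, of mass $\kappa_k$, and each prefix $w$ ending at its position, draw an independent bit $B_k(w)$ with mean $e^{-\eta\kappa_k}$.

Only the last step pays a reward. In the *full* instance, it pays the prize of $\ell$ if the bits of all required keys equal 1, and it pays zero otherwise. The *empty* instance is identical, except that the target never pays.

The bits depend on the entire prefix. Every wrong prefix therefore leads to its own decoy copy of the remaining lock, and solving a decoy does not help with the right copy.

### 5.2 Results and Discussion

**Theorem 5 (Lower Bound).** *Let $0<g<\Phi(r,D,K)$. There are $\zeta>0$ and $d<\infty$, independent of $\eta$, such that every $r$-round planner with at most $e^{\eta K}$ calls has worst-case error at least*

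$$\tfrac12\big(g-2rD/\eta\big)\big(1-e^{-\eta\zeta}\big)$$

*over instances satisfying Assumptions 1–4. This holds even if the planner knows everything except the reward function.*

*Proof of Theorem 1.* Theorem 5 gives $\liminf\mathcal E_\eta\ge\Phi/2$. For the other direction, run RPSS with parameter $K-\delta>0$. For large $\eta$ it makes at most $e^{\eta K}$ calls. By Lemma 1(c) below, $\Phi(r,D,K-\delta)\le\Phi(r,D,K)+\delta$. Apply Theorem 4 and let $\delta\to0$. ∎

**Equal-width trees.** Suppose a planner simulates only $C_{\mathcal A}$ reference actions at each belief node and expands all of them, as RBSS does. With $e^{\eta K}$ calls it has $C_{\mathcal A}\le e^{\eta K/D}$. Take $K/D<\kappa<1$, and pay reward 1 exactly when the first action lies in a set of reference measure $e^{-\eta\kappa}$. The value is at least $1-\kappa$, but with probability tending to 1 the planner sees only zero rewards. Comparison with the all-zero instance gives the first row below.

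| Planner | Limiting error with $e^{\eta K}$ calls | $K$ needed for error $0.05$ at $D=10$ |
|---|---|---|
| Equal-width tree | at least $\frac12(1-K/D)_+$ | at least $9$ |
| Best with one round | $\frac12(1-K/D)_+^D$ | about $2.06$ |
| Best as $r\to\infty$ | $\frac12(1-K)_+$ | $0.9$ |

The sample sizes in Theorem 3 of Liang et al. (2026) do not involve $\eta$. Our lower bound shows that a guarantee of that kind cannot hold uniformly in $\eta$. To apply it to discounted $\mathcal Q$-values, prepend a dummy step and take $\gamma$ close to 1.

**A fractional threshold.** Take $r=D=2$ and $K=1+\delta$ with $\delta>0$. From (2), $f_j^1(y)=(1-(y_{j-1})_+)_+$. Hence $\Phi>0$ exactly when there are $1>c_0\ge c_1>\delta$ with

$$c_0-c_1+\frac{c_1}{c_0-\delta}<1 .$$

Write $u=c_0-\delta$. As $c_1\downarrow\delta$, the left side decreases to $u+\delta/u$, whose minimum is $2\sqrt\delta$. So two rounds at depth two achieve vanishing error exactly when $K\ge5/4$.

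## 6 Summary

Under weak regularization, one recursion gives the minimax error of reference-based value estimation for every horizon, sampling exponent and number of feedback rounds. Equal-width sampling can be improved considerably without feedback. Reducing the cost of vanishing error below about $e^{\eta D}$, however, requires rewards to guide the search. We have not optimized the factor $(3r\eta^3)^D$ in Theorem 4, so the exact trade-off when $D$ grows with $\eta$ is not settled here.

## A Appendix

**Notation.** Let $\mathbf u_l$ be the profile with ones in coordinates $0,\dots,l$ and zeros elsewhere. Every profile satisfies $z=\sum_l(z_l-z_{l+1})\mathbf u_l$. Let $z^{(j)}$ denote $z$ with its coordinates $j,j+1,\dots$ set to zero.

### A.1 Basic Properties of the Recursion

**Lemma 1.**

*(a) $f_j^m(x)$ lies in $[0,1]$, depends only on $x_0,\dots,x_{j-1}$, and is nondecreasing in $m$. It equals 1 if $x_{j-1}<0$.*

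*(b) $f_j^m(x)$ is nonincreasing in $j$. On profiles, $\|\cdot\|_{m,x}$ is additive, positively homogeneous and coordinatewise monotone.*

*(c) For $m\ge1$ and $\delta\ge0$, $f_j^m(x+\delta\mathbf 1)\ge f_j^m(x)-\delta$.*

*Proof.* Part (a) follows by induction, using that $c=0$ is admissible.

In (b), additivity and homogeneity are immediate. We prove the rest by induction on $m$. At $m=0$, monotonicity in $j$ holds because $x$ is nondecreasing. Suppose it holds at $m$. Then the norm is monotone, since

$$\|z\|_{m,x}=\int_0^{z_0}\frac{dt}{f^m_{n(t)}(x)},\qquad n(t)=\max\{l:z_l>t\}.$$

Together with (a), this shows that if $c$ is admissible for $f_j^{m+1}(x)$, then $c^{(j-1)}$ is admissible for $f_{j-1}^{m+1}(x)$ and has at least the same objective.

For (c), let $j\ge1$ and let $c$ be admissible at $x$ with objective $g>\delta$. Put $y=x-c$. At $x+\delta\mathbf 1$, use $c+\delta\mathbf u_{j-1}$, which leads to the same $y_0,\dots,y_{j-1}$. The objective falls by $\delta f_j^{m-1}(y)/f_{j-1}^{m-1}(y)\le\delta$. It stays positive, so the new profile is admissible. ∎

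### A.2 Proof of Theorem 4

We compare $L_r$ with two values defined on the fully read tree. Both average at action nodes. The value $F$ uses the backup (3), and the value $G$ uses

$$G(v)=\max_{n\le A}\big[G(v_n)-(\log n)/\eta\big].$$

Both lie in $[0,1]$, and $L_r\le F$ by monotonicity of (3).

**Lemma 2.** *At the root, $\mathbb E(F-V)_+\le2D/\eta$ and $\mathbb E(V-G)_+\le D/\eta$.*

*Proof.* For a history $h$, let $U(h)$ be the value (1) at its belief plus the conditional expectation of the past rewards given $h$. Put $U(ha)=\mathbb E_oU(hao)$. By the tower property, $e^{\eta U(h)}=\mathbb E_{a\sim\bar\pi}\,e^{\eta U(ha)}$. The root has $U=V$, and a leaf's draw has mean $U(h)$.

Consider a belief node $v$ with $m\ge1$ steps left, and condition on its history $h$. We show by induction that $\mathbb E(F(v)-U(h))_+\le2m/\eta$ and $\mathbb E(U(h)-G(v))_+\le m/\eta$. At the next belief level we use only $\mathbb EF\le U+2(m-1)/\eta$ and $\mathbb EG\ge U-(m-1)/\eta$, which also hold at leaves.

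Given its action, $F(v_n)$ is an average of $C$ independent variables in $[0,1]$. Hoeffding's lemma gives

$$\mathbb E\,e^{\eta F(v_n)}\le \exp\big(\eta U(h)+2(m-1)+\eta^2/(8C)\big)\le e^{\eta U(h)+2m-1}.$$

For i.i.d. nonnegative $X_k$, the maximal inequality for reverse martingales states that $\mathbb P(\sup_n\frac1n\sum_{k\le n}X_k>z)\le\mathbb EX_1/z$. Hence $\mathbb P(\eta F(v)>\eta U(h)+2m-1+s)\le e^{-s}$. Integrating over $s\ge0$ gives the first bound.

The variables $X_n=e^{\eta G(v_n)}$ are i.i.d. in $[1,A]$. By Jensen's inequality, their mean $\mu$ is at least $e^{\eta U(h)-(m-1)}$. For $z\ge1$,

$$\mathbb P\big(e^{\eta G(v)}<z\big)=\prod_{n\le A}\mathbb P(X_n<nz)\le\exp\big(-\mathbb E\lfloor X_1/z\rfloor\big)\le e^{1-\mu/z}.$$

For $z<1$ the probability is zero. So $\mathbb P(\eta G(v)<\log\mu-s)\le e^{1-e^s}\le e^{-s}$, and integrating gives the second bound. ∎

The next lemma is deterministic. At each node, define the error profile by $e_l=(G-L_l)_+$ for $0\le l\le r$. Define the node's budget by letting $x_i$ be $K$ minus the round-$i$ price of its path from the root. This vector is nondecreasing because prices are nonincreasing in $i$.

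**Lemma 3.** *Every belief node $v$ with $m$ steps left and budget $x$ satisfies $\|e(v)\|_{m,x}\le1$.*

*Proof.* Suppose $v$ is a leaf. If $l\ge1$ and $e_l(v)>0$, then $v$ was still unread after round $l-1$. So $x_{l-1}<0$ and $f_l^0(x)=1$. The norm therefore equals $e_0(v)\le1$.

Now let $m\ge1$, and assume $e(v)\ne0$. Let $u=v_n$ attain the maximum defining $G(v)$. Let $c$ be the profile of prices of this edge, with $c_r=0$, and put $y=x-c$. Every child of $u$ has budget $y$, and $e(u)$ is at most the average of their error profiles. By induction and Lemma 1(b), $\|e(u)\|_{m-1,y}\le1$.

Let $J$ be the largest index with $e_J(v)>0$. For $l\le J$,

$$G(u)-L_l(u)=e_l(v)+\Big[L_l(v)-L_l(u)+\frac{\log n}{\eta}\Big].$$

The bracket is nonnegative, and for $l<J$ it is at least $c_l$. Thus $e(v)+c^{(J)}\le e(u)$, which gives

$$0<\|e(v)\|_{m-1,y}\le\rho:=1-\|c^{(J)}\|_{m-1,y}.$$

For each $j\le J$, use the profile $c^{(j)}$ in (2). By Lemma 1(a,b), it is admissible and yields $f_j^m(x)\ge\rho f_j^{m-1}(y)$. Hence $\|e(v)\|_{m,x}\le\|e(v)\|_{m-1,y}/\rho\le1$. ∎

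**Accuracy.** At the root, Lemma 3 gives $e_r\le\Phi$, so $G-\Phi\le L_r\le F$. By Lemma 2, the estimate $L_r+\Phi/2$ has expected error at most $\Phi/2+3D/\eta$. Clipping it at 1 cannot increase the error.

**Number of leaves read.** Fix $v$ and $l$, and put $z_n=e^{\eta(L_l(v_n)-L_l(v))}$. By (3), $\sum_{k\le n}z_k\le n$ for every $n$. Summation by parts gives

$$\sum_n \frac{z_n}{n}\le\sum_{n\le A}\frac1n\le\eta+2 .$$

It follows that $\sum_ne^{-\eta c_i(v,v_n)}\le r(\eta+2)$. In any round, the sum of $e^{-\eta\cdot\text{price}}$ over all leaves is therefore at most $(Cr(\eta+2))^D\le(3r\eta^3)^D$. Every leaf that is ever read has price at most $K$ in the last round. So at most $(3r\eta^3)^De^{\eta K}$ leaves are read.

**Sampling.** Each action, observation or leaf return requires one state trajectory from the posterior at a given history, and at most one further call. We obtain the trajectory from an independence Metropolis chain. The chain proposes trajectories simulated from $b_0$ under the history's actions. It weights them by the product of the observation densities, and it always leaves a trajectory of weight zero. It uses no rewards, so RPSS is an $r$-round planner.

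If the target has density at most $d$ with respect to the proposal, such a chain is within total variation $(1-1/d)^n$ of the target after $n$ steps from any start (Mengersen and Tweedie, 1996, Theorem 2.1). The full tree contains at most $3(AC)^D$ draws. With $n=\lceil d\log(3\eta(AC)^D)\rceil=O(dD\eta)$, it can be coupled to the exact tree with failure probability at most $1/\eta$. This adds at most $1/\eta$ to the error.

Each leaf read requires $O(D)$ draws, and each draw costs $O(Dn)$ calls. This completes the proof. ∎

### A.3 Proof of Theorem 5

The lock has three properties.

* **(L1)** If a key $k$ at node $v$ owns $\ell$, then $\mathbb P(\ell)\,\mathrm{prize}(\ell)=\mathbb P(v)\kappa_k$. For the target, this product is $g$.
* **(L2)** The keys required by a leaf form a suffix of the keys on its path, and their classes are at most the leaf's type.
* **(L3)** There is $\zeta>0$ such that, for each leaf of type $j$ and each $i<j$, the keys of class at least $i$ on its path have total mass at least $K+\zeta$.

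For (L1), induction shows that probability times prize equals $g'$ for the main leaf of any $\mathrm{Lock}(j,m,x,g')$. Property (L2) follows from the ordering of keys, since nodes of type $l$ carry only keys of class below $l$. For (L3), the mass in question is $K-x_i$, where $x$ is the budget at the leaf. The leaf was constructed only if $f_j^0(x)>0$, so $x_i\le x_{j-1}<0$. There are finitely many leaves, so one $\zeta$ suffices.

Call the bits *regular* if, for every key $k$ and every choice of the letters before its position, the fraction of next letters with bit 1 is within a factor 2 of $e^{-\eta\kappa_k}$. There are polynomially many such choices in $M$. By Hoeffding's inequality, the bits are regular with probability tending to 1 as $M\to\infty$.

**Lemma 4.** *For regular bits, $V_{\rm full}-V_{\rm empty}\ge g-2rD/\eta$.*

*Proof.* In the full instance, choose each letter uniformly among those that make the corresponding bit at the current node equal to 1. If there is no key at that position, choose uniformly. This policy always collects the prize, so by (L1) it earns $g+\sum_k\mathbb P(v_k)\kappa_k$, where $v_k$ is the node of $k$. By the chain rule, each key encountered adds at most $\eta\kappa_k+\log2$ to the KL divergence. Thus $V_{\rm full}\ge g-rD(\log2)/\eta$.

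In the empty instance, a leaf pays only if its owner's bit is 1. Given that $v_k$ is reached, the actions up to and including the one at $v_k$ are independent of the hidden leaf. By (L1), any policy's expected return is therefore at most its expected sum of $\kappa_kB_k$ over the keys encountered.

By the Gibbs variational formula, one step's contribution to this sum, less its KL penalty, is at most

$$\frac1\eta\log\mathbb E_{a\sim\bar\pi}\exp\Big(\eta\sum_{k\text{ at the node}}\kappa_kB_k\Big)\le\frac{r\log3}{\eta}.$$

For the inequality, average over the letters from last to first. By regularity, each key contributes a factor of at most $1+2e^{-\eta\kappa_k}e^{\eta\kappa_k}=3$. Hence $V_{\rm empty}\le rD(\log3)/\eta$, and the lemma follows from $\log6<2$. ∎

Only rewards depend on the bits. We may therefore fix all other randomness of the planner and the simulator. Each call then reveals at most one entry of the reward table. Such a *query* consists of a leaf and a full action word, and it *meets* one bit for each key on the leaf's path.

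A query is *open* if all the bits it meets equal 1. It is *early* if it is open and is made in a round $i$ smaller than the type of its leaf.

**Lemma 5.** *On the empty instance with independent random bits, a planner with at most $N$ calls makes an early query with probability at most $Ne^{-\eta(K+\zeta)}$.*

*Proof.* Fix $n\le N$, a round $i$, and a possible query $q$ whose leaf has type greater than $i$. Let $T$ be the event that the $n$-th query is made in round $i$ and equals $q$. Let $E\subseteq T$ be the event that, in addition, $q$ is open and no previous round contains an early query. Let $S$ be the set of bits of class at least $i$ that $q$ meets.

We claim that on $E$, every query $q'$ from a previous round that requires a bit of $S$ has reward zero. Let that bit belong to key $k$. Then $q$ and $q'$ share the lock path and the action prefix up to $k$. So all the bits that $q'$ meets up to $k$ equal 1. If $q'$ had positive reward, its later bits would also equal 1 by (L2), and $q'$ would be open. By (L2) again, its leaf has type at least $i$, so $q'$ would be early. This contradicts $E$ and proves the claim.

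Rewards are nondecreasing in the bits. Starting from any configuration in $E$, changing bits of $S$ from 1 to 0 therefore changes no reward in the previous rounds. By induction over rounds, the planner makes the same queries through round $i$, so $T$ still holds.

Let $E'$ be the set of configurations that agree outside $S$ with some member of $E$. We have shown that $E'\subseteq T$. Also, $E'$ is independent of the bits in $S$, and all these bits equal 1 on $E$. By (L3),

$$\mathbb P(E)\le e^{-\eta(K+\zeta)}\,\mathbb P(E')\le e^{-\eta(K+\zeta)}\,\mathbb P(T).$$

For fixed $n$, the events $T$ for different pairs $(i,q)$ are disjoint. The first early query, if there is one, realizes one of the events $E$. Summing over $n$, $i$ and $q$ proves the lemma. ∎

The target has type $r$, so every open query to it is early. If there is no early query, the planner returns the same estimate on the full and empty instances. If the bits are also regular, Lemma 4 shows that its two errors sum to at least $g-2rD/\eta$. Average over the bits, the remaining randomness and the two instances, and let $M\to\infty$. This proves Theorem 5. ∎

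### A.4 Proof of Theorem 2

**Lower bounds.** Lemma 1(a,c), applied from the budget $-\delta\mathbf 1$ with $\delta\downarrow0$, gives $\Phi\ge1-K$.

Next suppose $rK<D$, and take $K'>K$ with $rK'<D$. Divide $[0,rK']$ into $r$ equal *blocks*, numbered from 0, and separately into $D$ equal *pieces*. At the $t$-th step of (2), use $c=\sum_l\kappa_l\mathbf u_l$, where $\kappa_l$ is the length of the overlap between piece $t$ and block $l$.

If $\kappa_l>0$ and $l\ge1$, then block $l-1$ has been used up. The new budget $y$ then has $y_{l-1}<0$, and so $f_l(y)=1$. Every step therefore has norm $rK'/D$. After $D$ steps, the last coordinate of the budget is negative. Hence $\Phi\ge(1-rK'/D)^D$, and we let $K'\downarrow K$.

**Upper bounds.** We first prove by induction on $m$ that

$$f_j^m(x)+\sum_{i<j}\big(f_j^m(x)-(1-x_i)_+\big)_+\le1\qquad\text{for all }j\text{ and }x.\tag{5}$$

For $m=0$ this is immediate. Assume it for $m$, fix a budget $y$, and define the convex function

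$$\Theta_j(z)=z_j+\sum_{i<j}\big(z_i-(1-y_i)_+\big)_+ .$$

We have $\Theta_j(0)=0$, and (5) gives $\Theta_j(f_l^m(y)\mathbf u_l)\le1$ for each $l\le j$. Let $z$ be a profile with $z_{j+1}=0$ and $\|z\|_{m,y}\le1$. It is a convex combination of these points and 0, with weight $1-\|z\|_{m,y}$ on 0. Therefore

$$\Theta_j(z)\le\|z\|_{m,y}.\tag{6}$$

Let $c$ be admissible for $f_j^{m+1}(x)$ with objective $g$, and put $y=x-c$. Apply (6) to $z=c+g\mathbf u_j$, which has norm at most 1. Since $(1-y_i)_+-c_i\le(1-x_i)_+$, we obtain

$$g+\sum_{i<j}\big(g-(1-x_i)_+\big)_+\le1 .$$

Taking the supremum over $c$ proves (5) for $m+1$.

For $K\le1$, (5) gives $\Phi+r(\Phi-1+K)\le1$, that is, $\Phi\le1-\frac r{r+1}K$.

Finally, define

$$\Psi(x)=(x_{r-1})_++\sum_{i<r-1}(x_i-1)_+ .$$

Let $c$ be admissible for $f_r^{m+1}(x)$, and put $y=x-c$ and $\sigma=\|c\|_{m,y}$. We have the identity $(y_i+c_i-1)_+-(y_i-1)_+=(c_i-(1-y_i)_+)_+$. Together with (6), it gives

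$$\Psi(x)-\Psi(y)\le\Theta_{r-1}(c)\le\sigma .$$

We claim that $f_r^m(x)\le(1-\Psi(x)/m)_+^m$ for $m\ge1$. The case $m=1$ holds because $f_r^0(y)>0$ forces $\Psi(y)=0$. The induction step is the AM–GM inequality:

$$(1-\sigma)\Big(1-\frac{\Psi(y)}m\Big)_+^m\le\Big(1-\frac{\sigma+\Psi(y)}{m+1}\Big)_+^{m+1}\le\Big(1-\frac{\Psi(x)}{m+1}\Big)_+^{m+1}.$$

Since $\Psi(K\mathbf 1)=K+(r-1)(K-1)_+$, the theorem follows. ∎

### A.5 Proof of Theorem 3

By Lemma 1, the limit $f_j^\infty=\lim_mf_j^m$ exists, and it equals 1 whenever $x_{j-1}\le0$.

**Lower bound.** Let $l<j$, and suppose that $1/f_l^\infty(x-t\mathbf u_l)\le\psi(t)$ on $[0,T]$ for a continuous function $\psi$. Apply (2) $n$ times with $c=(T/n)\mathbf u_l$. Letting $m\to\infty$ and then $n\to\infty$ gives

$$f_j^\infty(x)\ge\exp\Big(-\int_0^T\psi\Big)\,f_j^\infty(x-T\mathbf u_l).$$

We call this a *move along $\mathbf u_l$*, with *cost* $\int_0^T\psi$. If $l=0$ or $x_{l-1}\le0$, we may take $\psi=1$. In that case, moving until $x_l\le0$ shows that

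$$f_{l+1}^\infty(x)\ge e^{-(x_l)_+}.\tag{7}$$

Now take $j=r$ and start from $K\mathbf 1$. For each $l=0,\dots,r-2$ in turn, make two moves.

1. Move along $\mathbf u_l$, at unit rate of cost, until $x_l=\log2$.
2. Move along $\mathbf u_{l+1}$ until $x_l=0$. By (7), this costs $\int_0^{\log2}e^s\,ds=1$. It also lowers $x_{l+1}$ by $\log 2$.

These moves are possible because $K\ge\log4$. Finish by moving along $\mathbf u_{r-1}$ until $x_{r-1}=0$.

Lowering each coordinate to zero separately would cost $rK$. Each of the $r-1$ moves of the second kind replaces a cost of $2\log2$ by a cost of 1. Hence $f_r^\infty(K\mathbf 1)\ge(4/e)^{r-1}e^{-rK}$.

**Upper bound.** Let $\chi$ be the $C^1$ function with $\chi(0)=0$ and $\chi'(s)=\min\{1,(e^s-1)_+\}$. Then $\chi(s)=s-\log(4/e)$ for $s\ge\log2$. Put $\theta=\log(2r)$ and define

$$H(s,s')=\Big(\chi(s)-\big(2\theta-s'+\min\{s,\log3\}\big)_+\Big)_+,$$

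$$\phi_0=0,\qquad\phi_j(x)=(x_{j-1})_++\sum_{i<j-1}H(x_i,x_{i+1}).$$

For $K\ge2\theta+\log3=\log(12r^2)$, we have $\phi_r(K\mathbf 1)=rK-(r-1)\log(4/e)$. It therefore suffices to prove $f_j^m\le e^{-\phi_j}$ for all $j$ and $m$.

**Lemma 6.** *At any budget $x$, the right derivative of any $\phi_j$ in a direction $\sum_{l<r}\kappa_l\mathbf u_l$ with $\kappa_l\ge0$ is at most $\sum_l\kappa_le^{\phi_l(x)}$.*

*Proof.* Let $s\le s'$ and $\alpha\ge\alpha'\ge0$. Differentiating the definition shows that the right derivative of $H$ at $(s,s')$ in direction $(\alpha,\alpha')$ is at most

$$\alpha\chi'(s)+\alpha'\,\mathbb I\{s\ge\log3\}.$$

This bound may be multiplied by $\mathbb I\{s'\ge\theta\}$. Indeed, it is already zero for $s\le0$. If $0<s\le s'<\theta$, then $\chi(s)\le s<2\theta-s'$, so $H$ vanishes in a neighborhood.

These bounds are linear in the direction, so it is enough to sum them for a single $\mathbf u_l$. At most one of the terms $(x_{j-1})_+$ and $H(x_l,x_{l+1})$ both occurs in $\phi_j$ and changes along $\mathbf u_l$, and it contributes at most 1. Also, $\chi'(s)+\mathbb I\{s\ge\log3\}\le\min\{2,e^{s_+}-1\}$. The total is therefore at most

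$$1+\sum_{i<l}\min\{2,\,e^{(x_i)_+}-1\}\ \mathbb I\{x_{i+1}\ge\theta\}.$$

If $l=0$, this equals $1=e^{\phi_0}$. If $l\ge1$ and $x_{l-1}<\theta$, only $i=l-1$ contributes, and the total is at most $e^{(x_{l-1})_+}\le e^{\phi_l}$. If $x_{l-1}\ge\theta$, the total is at most $1+2l\le2r\le e^{x_{l-1}}\le e^{\phi_l}$. ∎

We now prove $f_j^m\le e^{-\phi_j}$ by induction on $m$. For $m=0$, the condition $x_{j-1}<0$ implies $\phi_j(x)=0$.

Let $c=\sum_l\kappa_l\mathbf u_l$ be admissible for $f_j^{m+1}(x)$, with $y=x-c$ and $\sigma=\|c\|_{m,y}$. The cases $\sigma=0$ and $\sigma=1$ are trivial, so assume $0<\sigma<1$. For $t\in[0,1]$, put

$$\lambda(t)=\sum_l\kappa_l\,e^{\phi_l(y+tc)}.$$

This function is positive and Lipschitz. The induction hypothesis gives $\lambda(0)\le\sigma$, and Lemma 6 gives $\lambda'\le\lambda^2$ almost everywhere. Hence $\lambda(t)\le\sigma/(1-\sigma t)$. A second application of Lemma 6 yields

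$$\phi_j(x)-\phi_j(y)\le\int_0^1\lambda(t)\,dt\le-\log(1-\sigma).$$

It follows that $(1-\sigma)f_j^m(y)\le(1-\sigma)e^{-\phi_j(y)}\le e^{-\phi_j(x)}$. Taking the supremum over $c$ completes the induction and the proof of Theorem 3. ∎
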